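\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmu}{\widetilde\mu}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf Second-order perturbation bounds for Gibbs samplers without strong spatial mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
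\maketitle

\begin{abstract}
Suppose that a Gibbs sampler updates each site $v$ with error $\eps_v$. Lin, Smith and Zhao showed that, under strong spatial mixing, the squared Hellinger error of its stationary law is $O(\sum_v\eps_v^2)$, so that errors of size $1/\sqrt\tau$ are tolerated, where $\tau$ is the relaxation time. We show that this square-sum bound does not require control of any global time scale. It holds for every single-site chain on a graph of polynomial growth, reversible or not, in which sparse damage heals at a fast enough polynomial rate. It also localizes: the error on a window $A$ is $O(\eps\sqrt{|A|})$, whatever the size of the system. The errors may depend on the whole configuration, and the bounds are non-asymptotic.

We draw two consequences. For Ising ferromagnets with independent disorder, in any dimension, the localized bound is equivalent to weak spatial mixing in expectation. For the planar Ising model with plus boundary, the worst-case squared error is of order $\min(1,\sum_v\eps_v^2)$ at every temperature except the critical one, where this fails. At low temperature the tolerated error exceeds $1/\sqrt\tau$ by a power of the system size.
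\end{abstract}

\section{Introduction}

An approximate MCMC algorithm replaces the kernel of an ideal sampler by a cheaper one, and so replaces the target $\mu$ by some other invariant law $\tmu$. To tune the algorithm, one needs to know how much error each step can carry before $\tmu$ moves away from $\mu$.

The classical answer is that a one-step error $\eps$ causes a stationary error of order at most $\tau\eps$, where $\tau$ is a mixing or relaxation time \cite{Mit}. Lin, Liu and Smith \cite{LLS} and Lin, Smith and Zhao \cite{LSZ} found that Gibbs samplers can do much better. If the update at site $v$ has Kullback--Leibler (KL) error $\eps_v^2$, then \cite[Theorem 3.2]{LSZ} gives
\begin{equation}\label{eq:law}
\dH^2(\tmu,\mu)\le C\sum_v\eps_v^2,
\end{equation}
where $C$ is the constant in the approximate tensorization of entropy for $\mu$. Under strong spatial mixing, $C$ does not depend on the number $n$ of sites. Errors of size $o(n^{-1/2})$ are then harmless, and since $\tau\asymp n$ they call this \emph{square-rooting}.

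Two common situations lie outside this theory. A posterior built from a strong smoothing prior has rare islands where the data say little, and the slowest island determines $\tau$. A low-temperature system in a pure phase has rare large droplets, which make $\tau/n$ grow like a power of $n$. In both cases the tensorization constant diverges. We ask whether \eqref{eq:law} survives.

A toy example suggests that it should. Take $n$ independent fair spins, and make one of them sticky, so that it flips with probability $1/T$ when selected. The relaxation time is now of order $nT$. Yet Hellinger errors of size $\eps$ that keep the spins independent give $\dH^2=O((n+T)\eps^2)$, rather than $nT\eps^2$. A slow region should be charged only for the errors made near it.

The difficulty is that errors can depend on distant parts of the configuration. The perturbed chain then need not be reversible or monotone, and it has no finite speed of propagation. We deal with this by removing the errors in short time windows, from the most recent to the oldest. When we reach a window, all later updates are already exact, so we can condition on them and see which updates in the window can still affect the output. Only those are charged, and their errors add in squares. Theorem~\ref{thm:main} is the resulting bound. It applies to general single-site chains, and we use it in two regimes.

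The first is that of Ising ferromagnets with independent random couplings and fields. Theorem~\ref{thm:wsm} shows that the localized bound
\begin{equation}\label{eq:locallaw}
\E\sup\dH^2(\tmu_A,\mu_A)\le C_p\sum_v\frac{\eps_v^2}{(1+\dist(v,A))^p}\qquad\text{for all $A$ and $p$}
\end{equation}
holds \emph{if and only if} weak spatial mixing holds in expectation. Here $\mu_A$ is the marginal on $A$, and the supremum is over all perturbations of size $(\eps_v)$. Taking $A$ to be all sites recovers \eqref{eq:law} on average, with no loss from the slow islands.

The second is phase coexistence, where even weak spatial mixing fails. Theorem~\ref{thm:plus} gives \eqref{eq:law} when the sampler relaxes locally from the all-plus state alone. For the planar Ising model with plus boundary we deduce, in Theorem~\ref{thm:planar}, that
\[
\sup\dH^2(\tmu,\mu)\asymp\min\Big(1,\sum_v\eps_v^2\Big)\qquad\text{if and only if}\qquad\beta\ne\beta_c .
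\]
The threshold is thus $n^{-1/2}$ throughout the low-temperature phase, although $1/\sqrt\tau\le n^{-3/4+o(1)}$ there.

\subsection{Related Work}

The closest work is \cite{LSZ}. Its Theorem 3.2 allows block updates and arbitrary graphs, and it bounds the KL divergence, so our results do not contain it. It needs a global functional inequality, as do the path-space information bounds of \cite{BR}.

Bounds that are linear in the errors are known for local or Lipschitz observables of rapidly mixing chains \cite{BN,CLMP,RR}. For the joint law on a window $A$, they give at best $\eps|A|$ rather than $\eps\sqrt{|A|}$. Crawford and De Roeck \cite{CdR} showed that uniqueness of the stationary law of a ferromagnet survives small non-reversible perturbations. Lacker and Zhou \cite{LZ} proved KL bounds proportional to $|A|$ for marginals of the unadjusted Langevin algorithm, under a logarithmic Sobolev inequality.

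Our proofs borrow several ideas. Conditioning on the random updates, and then looking only at the sparse set on which the output depends, comes from the work of Lubetzky and Sly on cutoff \cite{LS}. Lemma~\ref{lem:MO} is the recursion of Martinelli and Olivieri \cite{MO}, and blocks adapted to the disorder appear in \cite{CMM,EEGP}. Relaxation from the plus state is used as a substitute for mixing in \cite{GS}. The effect of an opposing field of order $1/L$ on a plus box of side $L$ was determined in \cite{SS}.

\subsection{Structure of Paper}

Section~\ref{sec:prelim} sets notation. Section~\ref{sec:main} proves the general bound and its two consequences for ferromagnets. Section~\ref{sec:examples} applies them to the Ising model on a box, to tori, and to the image-restoration samplers of \cite{LSZ}. Appendix~\ref{app} proves a coupling estimate for disordered systems.

\section{Preliminaries}\label{sec:prelim}

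\subsection{Generic probability notation}

For laws $\mu,\nu$ on a finite set, let
\[
\dH^2(\nu,\mu)=\sum_x\big(\sqrt{\nu(x)}-\sqrt{\mu(x)}\big)^2=2-2\sum_x\sqrt{\nu(x)\mu(x)} .
\]
Then $\dH$ is a metric and $\dTV\le\dH\le\sqrt2$. Its square is jointly convex, and does not increase when the same map is applied to both laws.

\begin{lemma}\label{lem:chain}
Let $\mu,\nu$ be laws of a sequence $(x_1,\dots,x_m)$. Suppose that, given any history $(x_1,\dots,x_{i-1})$ that is possible under both, the two conditional laws of $x_i$ are within Hellinger distance $a_i\le\sqrt2$. Then $\dH^2(\nu,\mu)\le\sum_ia_i^2$.
\end{lemma}

\begin{proof}
Summing over $x_m$, then $x_{m-1}$, and so on gives $\sum_x\sqrt{\nu(x)\mu(x)}\ge\prod_i(1-a_i^2/2)\ge1-\sum_ia_i^2/2$.
\end{proof}

\subsection{Notation for Local Chains}

Let $G=(V,E)$ be a finite graph with $n$ vertices and graph distance $\dist$. Write $B_r(A)=\{v:\dist(v,A)\le r\}$ and $\partial A=B_1(A)\setminus A$. Throughout, we assume that for some $D$ and some integer $d\ge1$,
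\begin{equation}\label{eq:growth}
|B_r(v)|\le Dr^d,\qquad v\in V,\ r\ge1 .
\end{equation}
In particular, all degrees are at most $D$. Positive constants $C,c$ may change from line to line. They depend on $D$, $d$ and the parameters in the stated assumptions, but never on $n$. Summing over dyadic shells gives
\begin{equation}\label{eq:shell}
\sum_{v:\,\dist(u,v)\ge r}(1+\dist(u,v))^{-p}\le C_p(1+r)^{d-p},\qquad p>d,\ r\ge0 .
\end{equation}

Let $\Omega=S^V$ with $S$ finite, and write $\mu_A$ for the marginal on $A\subseteq V$ of a law $\mu$ on $\Omega$. A \emph{local chain} picks $v\in V$ uniformly and redraws $\sigma_v$ from a law $k_v(\sigma,\cdot)$ that depends only on $\sigma_{B_1(v)}$. We assume that it has a unique invariant law $\mu$. We do not assume reversibility, and $k_v$ may have zeros.

Given $\eps\in[0,\sqrt2]^V$, an \emph{$\eps$-perturbation} uses laws $q_v(\sigma,\cdot)$ instead, where
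\[
\dH\big(q_v(\sigma,\cdot),k_v(\sigma,\cdot)\big)\le\eps_v,\qquad v\in V,\ \sigma\in\Omega .
\]
These laws may depend on all of $\sigma$. We write $\Bias_A(\eps)$ for the supremum of $\dH^2(\tmu_A,\mu_A)$ over all $\eps$-perturbations and all their invariant laws $\tmu$.

We run both chains in continuous time, with an independent rate-one Poisson clock at each site. This does not change their invariant laws. Fix functions $F_v(\sigma_{B_1(v)},U)$ that have law $k_v(\sigma,\cdot)$ when $U$ is uniform on $[0,1]$. Attaching an independent uniform variable to each ring and composing the updates in $[0,t]$ defines a random map $\Psi_t:\Omega\to\Omega$. The law of $\Psi_t(\sigma)$ is $P_t(\sigma,\cdot)$, where $P_t$ is the semigroup of the ideal chain.

\subsection{Ferromagnetic Ising measures}

For $S=\{-1,+1\}$, couplings $0\le J_{uv}\le J$ and fields $h_v\in\mathbb R$, let
\begin{equation}\label{eq:ising}
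\mu(\sigma)\propto\exp\Big(\sum_{\{u,v\}\in E}J_{uv}\sigma_u\sigma_v+\sum_vh_v\sigma_v\Big).
\end{equation}
Its Gibbs sampler is the local chain with $F_v=+1$ exactly when $U\le\psi(h_v+\sum_uJ_{uv}\sigma_u)$, where $\psi(a)=e^a/(e^a+e^{-a})$. The curve $(\sqrt\psi,\sqrt{1-\psi})$ has speed at most $1/2$. So changing the argument of $\psi$ by $x$ causes a Hellinger error of at most $|x|/2$.

Let $\mu^\pm_\Lambda$ be $\mu$ conditioned on all spins outside $\Lambda$ being $\pm1$. We use the standard consequences of ferromagnetism. The maps $\Psi_t$ are increasing, and spins are nonnegatively correlated. In the stochastic order, $\mu_\Lambda^-\preceq\mu\preceq\mu_\Lambda^+$, with $\mu_\Lambda^+$ decreasing and $\mu_\Lambda^-$ increasing in $\Lambda$. Set
\[
m_u(\Lambda)=\mu^+_\Lambda(\sigma_u=1)-\mu^-_\Lambda(\sigma_u=1),\qquad m_u(r)=m_u(B_r(u)).
\]

\begin{lemma}\label{lem:screen}
If $u\in K$ and $\Lambda\supseteq B_{w+1}(K)$, then $m_u(\Lambda)\le m_u(K)\sum_{y\in\partial K}m_y(w)$.
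\end{lemma}

\begin{proof}
A monotone coupling of $\mu_\Lambda^+$ and $\mu_\Lambda^-$ disagrees on $\partial K$ with probability at most $\sum_{y\in\partial K}m_y(\Lambda)\le\sum_{y\in\partial K}m_y(w)$. Under both measures, the conditional probability of $\{\sigma_u=1\}$ given $\sigma_{\partial K}$ is the same function, and its oscillation is $m_u(K)$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Setup}

Fix a local chain, an $\eps$-perturbation, and an invariant law $\tmu$ of the perturbation. Our bound is stated in terms of how quickly the \emph{ideal} chain repairs sparse damage. Let $Y\sim\tmu$, and let $W_t$ contain each site independently with probability $(1+t)^{-d}$. Take $Y$, $W_t$ and $\Psi_t$ independent, and define
\[
\pi_u(t)=\Prob\big(\Psi_t(\sigma)_u\ne\Psi_t(Y)_u\text{ for some $\sigma$ that agrees with $Y$ off $W_t$}\big).
\]
Whatever the perturbation,
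\begin{equation}\label{eq:rho}
\pi_u(t)\le\rho_u(t):=\Prob\big(\sigma\mapsto\Psi_t(\sigma)_u\text{ is not constant}\big).
\end{equation}
The function $\rho_u$ is nonincreasing and involves only the ideal chain.

We also need the usual bound on the speed of propagation. Call an update a \emph{parent} of a later update if their sites are equal or adjacent. The \emph{cone} of $u$ in $[0,T]$ consists of the updates at $u$ in that interval and all their ancestors. It depends only on the clocks.

\begin{lemma}\label{lem:cone}
For an integer $r\ge e^2DT$, the cone of $u$ in $[0,T]$ contains an update at distance at least $r$ from $u$ with probability at most $e^{-r}$.
\end{lemma}

\begin{proof}
On this event, erasing loops from a chain of parents gives a self-avoiding path $u,u_1,\dots,u_r$ whose clocks ring at decreasing times in $[0,T]$. The probability of this is at most $D^rT^r/r!\le(eDT/r)^r$.
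\end{proof}

\subsection{Perturbing the Updates}

The next lemma removes the errors from one short window.

\begin{lemma}\label{lem:window}
Let $A\subseteq V$, $p\ge0$, $t\ge0$ and $0<\delta\le(1+t)^{-d}$. Then
\[
\dH^2\big((\tmu P_t)_A,(\tmu P_{t+\delta})_A\big)\le C_p\sum_{u\in A}\sqrt{\pi_u(t)}\sum_{v\in V}\eps_v^2\Big(\frac{1+t}{1+\dist(u,v)}\Big)^p .
\]
\end{lemma}

\begin{proof}
Start two processes from $Y\sim\tmu$, with the same clocks. On $[0,\delta]$, the first uses the laws $q_v$ and the second uses the laws $k_v$. On $(\delta,\delta+t]$, both apply the same ideal random map $\Psi$, which has the law of $\Psi_t$. Since $\tmu$ is invariant for the perturbed chain, the final laws are $\tmu P_t$ and $\tmu P_{t+\delta}$.

Let $\mathcal F$ be generated by $Y$, all the clocks, and the uniform variables used after time $\delta$. Let $W$ be the set of sites that ring in $[0,\delta]$. Call $u$ \emph{exposed} if $\Psi(\sigma)_u\ne\Psi(Y)_u$ for some $\sigma$ that agrees with $Y$ off $W$. This event is in $\mathcal F$ and is increasing in $W$. Sites belong to $W$ independently with probability $1-e^{-\delta}\le(1+t)^{-d}$, so
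\begin{equation}\label{eq:exposed}
\Prob(u\text{ is exposed})\le\pi_u(t).
\end{equation}
Let $Q$ be the set of updates in $[0,\delta]$ that lie in the cone, in $[0,\delta+t]$, of some exposed $u\in A$. This set is $\mathcal F$-measurable and contains the parents of its elements.

Condition on $\mathcal F$. In both processes, the final configuration on $A$ is the same function of the values written by the updates in $Q$. Indeed, if $u\in A$ is not exposed, its final value is $\Psi(Y)_u$. If it is exposed, its final value is found by following its cone, because an ideal update reads only initial values and values written by its parents.

Now list the updates of $Q$ in time order, and consider one of them, at a site $v$. The values written by the earlier updates in $Q$ determine the current configuration on $B_1(v)$. Given these values, the second process therefore writes a value with a known law $k=k_v(\sigma,\cdot)$. The first process writes a value whose conditional law is a mixture of laws $q_v(\sigma',\cdot)$, over configurations $\sigma'$ that agree with $\sigma$ on $B_1(v)$. Each of these laws is within $\eps_v$ of $k$, and by convexity so is the mixture.

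By Lemma~\ref{lem:chain}, the two conditional laws of the values written in $Q$ have squared Hellinger distance at most $\sum_{i\in Q}\eps_{v(i)}^2$, where $v(i)$ is the site of update $i$. Let $N_{uv}$ be the number of updates at $v$ in $[0,\delta]$ that lie in the cone of $u$. Applying the common function and averaging over $\mathcal F$ gives
\[
\dH^2\big((\tmu P_t)_A,(\tmu P_{t+\delta})_A\big)\le\E\sum_{i\in Q}\eps_{v(i)}^2\le\sum_{u\in A}\sum_{v\in V}\eps_v^2\,\E\big[N_{uv}\mathbf 1\{u\text{ is exposed}\}\big].
\]
The variable $N_{uv}$ is bounded by a Poisson variable of mean $\delta\le1$. H\"older's inequality and \eqref{eq:exposed} bound the last expectation by
\[
\sqrt{\pi_u(t)}\,(\E N_{uv}^4)^{1/4}\,\Prob(N_{uv}>0)^{1/4}\le C\sqrt{\pi_u(t)}\,\Prob(N_{uv}>0)^{1/4}.
\]
Write $r=\dist(u,v)$. By Lemma~\ref{lem:cone}, the last factor is at most $e^{-r/4}$ if $r\ge e^2D(1+t)$. Otherwise it is at most $1$. In both cases it is at most $C_p((1+t)/(1+r))^p$.
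\end{proof}

Summing over windows gives the general bound.

\begin{theorem}\label{thm:main}
Consider any local chain on a graph satisfying \eqref{eq:growth}, and let $\tmu$ be an invariant law of any $\eps$-perturbation. For $p\ge0$, set
\[
\Theta_u(p)=\sup_{t\ge0}\,(1+t)^{p+2d+4}\sqrt{\pi_u(t)} .
\]
There is a constant $C_p$, depending only on $p$, $D$ and $d$, such that for every $A\subseteq V$,
\begin{equation}\label{eq:main}
\dH^2(\tmu_A,\mu_A)\le C_p\sum_{u\in A}\Theta_u(p)\sum_{v\in V}\frac{\eps_v^2}{(1+\dist(u,v))^p}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Sigma$ be the double sum in \eqref{eq:main}. For each integer $k\ge0$, divide $[k,k+1)$ into $(k+2)^d$ intervals $[t,t+\delta)$ of equal length. Then $\delta\le(1+t)^{-d}$, and Lemma~\ref{lem:window} gives
\[
\dH\big((\tmu P_t)_A,(\tmu P_{t+\delta})_A\big)\le C_p(k+1)^{-d-2}\sqrt\Sigma .
\]
We have $\tmu P_0=\tmu$, and $\tmu P_t\to\mu$ because the ideal invariant law is unique. By the triangle inequality,
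\[
\dH(\tmu_A,\mu_A)\le C_p\sqrt\Sigma\,\sum_{k\ge0}(k+2)^d(k+1)^{-d-2},
\]
and the series converges.
\end{proof}

Taking $p=d+1$ and using \eqref{eq:shell} gives a simpler form.

\begin{corollary}\label{cor:main}
Suppose that $\pi_u(t)\le M(1+t)^{-(6d+10)}$ for all $u$ and $t$. Then
\[
\dH^2(\tmu,\mu)\le C\sum_v\eps_v^2\qquad\text{and}\qquad\dH^2(\tmu_A,\mu_A)\le C|A|\max_v\eps_v^2\quad\text{for all }A\subseteq V .
\]
\end{corollary}

We have not optimized the exponent. By \eqref{eq:rho}, the corollary covers all perturbations of any local chain for which $\rho_u(t)$ decays at this rate. No description of $\mu$ is needed.

\subsection{Weak Spatial Mixing in Expectation}

In this subsection, the couplings $J_{uv}\in[0,J]$ and fields $h_v$ in \eqref{eq:ising} are independent random variables. They need not be identically distributed, they may be constant, and the fields may be unbounded. The symbol $\E$ averages over them, while $\rho_u$, $m_u$ and $\Bias_A$ are computed for a fixed realization. In particular, the perturbation may depend on the disorder.

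\begin{assumption}[Weak spatial mixing in expectation]\label{ass:wsm}
There is $M<\infty$ such that $\E\,m_v(r)\le Me^{-\sqrt r/M}$ for all $v\in V$ and $r\ge0$.
\end{assumption}

This is implied by the usual condition with exponential decay, as in \cite[Definition 1.1]{EEGP}. The following estimate is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:tail}
Under Assumption~\ref{ass:wsm}, the Gibbs sampler satisfies
\[
\E\,\rho_v(t)\le C\exp\big(-c(\log t)^{(d+3)/(d+2)}\big),\qquad v\in V,\ t\ge1 .
\]
\end{proposition}

\begin{theorem}\label{thm:wsm}
\textup{(a)} Suppose that Assumption~\ref{ass:wsm} holds. For each $p\ge0$ there is $C_p$, depending only on $p,D,d,J,M$, such that for all $A\subseteq V$ and all deterministic $\eps$,
\begin{equation}\label{eq:wsm}
\E\,\Bias_A(\eps)\le C_p\sum_{v\in V}\frac{\eps_v^2}{(1+\dist(v,A))^p}.
\end{equation}
\textup{(b)} Conversely, suppose that \eqref{eq:wsm} holds for one $p>3d$ and all $A$ and $\eps$. Then Assumption~\ref{ass:wsm} holds, with $M$ depending only on $p,C_p,D,d$.
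\end{theorem}

\begin{proof}
(a) Put $p'=p+d+1$. By \eqref{eq:rho}, every perturbation satisfies
\[
\Theta_u(p')\le\sum_{k\ge0}(k+2)^{p'+2d+4}\sqrt{\rho_u(k)} .
\]
The right-hand side does not depend on the perturbation. Its mean is at most $C_p$, by Jensen's inequality and Proposition~\ref{prop:tail}. Apply Theorem~\ref{thm:main} with $p'$, take expectations, and sum over $u\in A$ using \eqref{eq:shell}.

(b) Fix $u$ and $r$. Let $\eps_v=0$ on $B_r(u)$ and $\eps_v=\sqrt2$ elsewhere. The chain that updates exactly in $B_r(u)$ and always writes $+1$ outside is an $\eps$-perturbation with invariant law $\mu^+_{B_r(u)}$. The same holds with $-1$. Hence $m_u(r)\le2\Bias_{\{u\}}(\eps)^{1/2}$, and \eqref{eq:wsm} and \eqref{eq:shell} give
\[
\overline m(r):=\max_u\E\,m_u(r)\le C(1+r)^{(d-p)/2}=o(r^{-d}).
\]
For $r\ge2$, apply Lemma~\ref{lem:screen} with $K=B_{2r+1}(u)$, $w=r$ and $\Lambda=B_{4r}(u)$, and use $m_u(K)\le m_u(r)$. Each $y\in\partial K$ is at distance $2r+2$ from $u$, so $m_y(r)$ and $m_u(r)$ are independent. Therefore
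\[
\overline m(4r)\le D(3r)^d\,\overline m(r)^2 .
\]
It follows that $b(r)=D(12r)^d\,\overline m(r)$ satisfies $b(4r)\le b(r)^2$. Choose a constant $r_0\ge2$ with $b(r_0)\le e^{-1}$. Then $\overline m(4^kr_0)\le\exp(-2^k)$ for all $k\ge0$. Since $\overline m$ is nonincreasing, this gives Assumption~\ref{ass:wsm}.
\end{proof}

\begin{remark}
Summing Proposition~\ref{prop:tail} over $v$ shows that, with high probability, the ideal sampler mixes in time $n^{o(1)}$ from any start. For the random field Ising model, \cite[Theorem 1.6]{EEGP} obtains this, with a better rate, from strong spatial mixing in expectation. Under weak spatial mixing, that paper proves a weak Poincar\'e inequality.
\end{remark}

\subsection{Relaxation from the Plus State}

By Theorem~\ref{thm:wsm}(b), the localized bound fails when phases coexist. The global bound can still hold. Here we use the fact that $\pi_u$ concerns only sparse damage to a sample from $\tmu$. Let the parameters in \eqref{eq:ising} be deterministic, with $J_{uv}\le J$ and $|h_v|\le J$, and write $+$ for the all-plus configuration.

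\begin{assumption}\label{ass:plus}
There is $M\ge1$ such that:
\begin{enumerate}
\item[\textup{(i)}] $\Prob(\Psi_t(+)_u=1)-\mu(\sigma_u=1)\le M(1+t)^{-(12d+20)}$ for all $u\in V$ and $t\ge0$;
\item[\textup{(ii)}] $\mu(e^{-(F-\mu(F))})\le M$ whenever $F=\sum_v\theta_v\sigma_v$ with $\theta\ge0$ and $\|\theta\|_2\le1/M$.
\end{enumerate}
\end{assumption}

Both conditions concern only the ideal model.

\begin{theorem}\label{thm:plus}
Under Assumption~\ref{ass:plus}, $\Bias_V(\eps)\le C\sum_v\eps_v^2$ for all $\eps$, where $C$ depends only on $D,d,J,M$.
\end{theorem}

\begin{proof}
The argument $a$ of $\psi$ in an ideal update lies in a bounded interval. So all single-site conditional probabilities are at least some $b>0$. There is also a constant $C_1$ such that $\psi(a-C_1x)\le\psi(a)-x$ for all such $a$ and $0\le C_1x\le1$. Put $\theta=C_1\eps$ and $F=\sum_v\theta_v\sigma_v$. We may assume that $2\|\theta\|_2\le1/M$, since otherwise the claim follows from $\dH^2\le2$.

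Let $\lambda\propto e^{-F}\mu$, and let $\tmu$ be invariant for an $\eps$-perturbation. Since $\dTV\le\dH$, each perturbed update writes $+1$ with at least the probability used by the Gibbs sampler for $\lambda$ in the same configuration. That sampler is monotone. Started from all minus, it can therefore be coupled to stay below the stationary perturbed chain. Letting time tend to infinity gives $\lambda\preceq\tmu$. By Jensen's inequality and (ii),
\[
\mu\big((\lambda/\mu)^2\big)=\frac{\mu(e^{-2F})}{\mu(e^{-F})^2}\le\mu\big(e^{-2(F-\mu(F))}\big)\le M .
\]

Fix $u$ and $t$. For $W\subseteq V$, let $\sigma^W$ be $\sigma$ with the spins in $W$ set to $-1$. Define
\[
g(\sigma)=\Prob\big(\Psi_t(\sigma)_u\ne\Psi_t(+)_u\big),\qquad\varphi(\sigma)=\E\,g(\sigma^{W_t}).
\]
Both functions are decreasing with values in $[0,1]$, and $\mu(g)$ is the left-hand side of (i). Every configuration that agrees with $Y$ off $W_t$ lies between $Y^{W_t}$ and $+$. Hence, by stochastic domination and Cauchy--Schwarz,
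\begin{equation}\label{eq:piphi}
\pi_u(t)\le\tmu(\varphi)\le\lambda(\varphi)\le\sqrt{M\mu(\varphi)} .
\end{equation}

It remains to compare $\mu(\varphi)$ with $\mu(g)$. Let $B=B_r(u)$ with $r=\lceil e^2D(1+t)\rceil$. By Lemma~\ref{lem:cone}, $\Psi_t(\sigma)_u$ depends only on $\sigma_B$, except with probability $e^{-t}$. So $g(\sigma^W)\le g(\sigma^{W\cap B})+e^{-t}$. For any fixed set $R$, the spins in $R$ are all $-1$ with conditional probability at least $b^{|R|}$ given the others. This gives
\[
\sum_\sigma\mu(\sigma)g(\sigma^R)\le b^{-|R|}\mu(g).
\]
Finally, \eqref{eq:growth} gives $\E\,b^{-|W_t\cap B|}\le\exp\big(|B|(1+t)^{-d}/b\big)\le C$. Thus $\mu(\varphi)\le C\mu(g)+e^{-t}$.

Together with (i) and \eqref{eq:piphi}, this shows that $\pi_u(t)\le C(1+t)^{-(6d+10)}$. Corollary~\ref{cor:main} completes the proof.
\end{proof}

\section{Worked Examples}\label{sec:examples}

The first two examples determine exactly where the bounds hold for the Ising model. The third is statistical.

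\subsection{The Ising Model on a Square Box}

\subsubsection{Notation}

Let $V=\{1,\dots,L\}^2$ with nearest-neighbor edges. Let $\mu$ be the zero-field Ising measure at inverse temperature $\beta>0$ with plus boundary condition. This is \eqref{eq:ising} with $J_{uv}=\beta$ and with $h_v$ equal to $\beta$ times the number of neighbors of $v$ outside $V$. We use the following published results.

\begin{enumerate}
\item[(F1)] For the Ising model on $\mathbb Z^d$ with coupling $\beta$ and constant field $h$, the quantity $m_0(r)$ decays exponentially if $h\ne0$ or $\beta<\beta_c$; see \cite{Ott} and the references there. If $h=0$ and $\beta\ge\beta_c$, the two-point function of the plus state is not summable \cite{Simon}.
\item[(F2)] For a ferromagnet \eqref{eq:ising}, $m_u(\Lambda)$ is at most its value when all fields are zero \cite{DSS}.
\item[(F3)] For $\beta>\beta_c$, in the plus state on $\mathbb Z^2$, a given site is joined to $\ell^\infty$ distance $r$ by a path of minus spins with probability at most $C_0e^{-c_0r}$ \cite{CCS}.
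\item[(F4)] For $\beta>\beta_c$, the continuous-time Gibbs sampler on a square of side $\ell$ with plus boundary has mixing time at most $C\exp(C\log^2\ell)$ \cite{LMST}.\footnote{A polynomial bound is now available \cite{GG}, but we do not need it.}
\end{enumerate}

\subsubsection{Main Bound}

\begin{lemma}\label{lem:planar}
For $\beta>\beta_c$, Assumption~\ref{ass:plus} holds with $M$ independent of $L$.
\end{lemma}

\begin{proof}
Let $F=\sum_v\theta_v\sigma_v$ with $\theta\ge0$ and $\|\theta\|_2\le c_0/36$, and let $\lambda\propto e^{-F}\mu$. Let $A\subseteq\Lambda\subseteq V$. Suppose that $\mathcal A$ is a decreasing event determined by $\sigma_A$, and that $\mathcal H$ is an event determined by $\sigma_{V\setminus\Lambda}$. We claim that
\begin{equation}\label{eq:explore}
\lambda(\mathcal A\cap\mathcal H)\le\lambda^+_\Lambda(\mathcal A)\,\lambda(\mathcal H)+\lambda(\text{a minus path joins $A$ to $V\setminus\Lambda$}).
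\end{equation}
To see this, condition on the union $\mathcal C$ of the minus clusters that meet $V\setminus\Lambda$. This determines $\mathcal H$, and the spins on $\Gamma=\Lambda\setminus(\mathcal C\cup\partial\mathcal C)$ then have a plus boundary condition. If $\mathcal C$ misses $A$, the conditional probability of $\mathcal A$ is $\lambda_\Gamma^+(\mathcal A)\le\lambda_\Lambda^+(\mathcal A)$. This proves \eqref{eq:explore}.

Fix $u\in V$ and let $Q_r=V\cap(u+[-r,r]^2)$. For $r\ge1$, let $\mathcal E_r$ be the event that a minus path in $V$ joins $Q_r$ to a site at $\ell^\infty$ distance $2r$ from $u$. It is decreasing and determined by $Q_{2r}$. Taking $\Lambda=Q_{4r}$ and $\mathcal H=\Omega$ in \eqref{eq:explore} gives
\[
\lambda(\mathcal E_r)\le\lambda^+_{Q_{4r}}(\mathcal E_r)+\lambda(\mathcal E_{2r}).
\]
By Cauchy--Schwarz, $\sum_{v\in Q_{4r}}\theta_v\le9r\|\theta\|_2\le c_0r/4$. Also, $\mu^+_{Q_{4r}}$ dominates the plus state on $\mathbb Z^2$. So (F3) gives
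\[
\lambda^+_{Q_{4r}}(\mathcal E_r)\le e^{c_0r/2}\mu^+_{Q_{4r}}(\mathcal E_r)\le C_0(2r+1)^2e^{-c_0r/2}.
\]
The event $\mathcal E_r$ is empty when $2r\ge L$. Summing over the scales $r,2r,4r,\dots$ therefore yields
\begin{equation}\label{eq:minus}
\lambda(\mathcal E_r)\le Ce^{-cr}.
\end{equation}

We now prove (ii). If $\|u-v\|_\infty>2r$, apply \eqref{eq:explore} with $\Lambda=Q_{2r}$, $\mathcal A=\{\sigma_u=-1\}$ and $\mathcal H=\{\sigma_v=-1\}$. Since $\lambda_\Lambda^+(\mathcal A)\le\lambda(\mathcal A)$, we obtain
\[
0\le\Cov_\lambda(\sigma_u,\sigma_v)\le4\lambda(\mathcal E_r).
\]
The covariance matrix thus has bounded row sums, and $\Var_\lambda(F)\le C\|\theta\|_2^2$. The same bound holds under the measure proportional to $e^{-sF}\mu$, for each $s\in[0,1]$. These variances are the second derivatives of $s\mapsto\log\mu(e^{-s(F-\mu(F))})$, so (ii) follows from Taylor's theorem.

For (i), we may assume that $t$ is large. Put $r=\lceil\log^2t\rceil$, and choose a square $\Lambda$ of side $\min(L,4r+1)$ with $Q_{2r}\subseteq\Lambda\subseteq V$. By (F4), the sampler on $\Lambda$ with plus boundary has mixing time at most $\sqrt t$. It dominates the sampler on $V$, so
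\[
\Prob(\Psi_t(+)_u=1)\le\mu_\Lambda^+(\sigma_u=1)+Ce^{-c\sqrt t}.
\]
Equations \eqref{eq:explore} and \eqref{eq:minus} with $\theta=0$ give $\mu_\Lambda^+(\sigma_u=1)-\mu(\sigma_u=1)\le Ce^{-c\log^2t}$. Both error terms decay faster than any power of $t$.
\end{proof}

\begin{theorem}\label{thm:planar}
If $\beta\ne\beta_c$, there are constants $0<c_\beta\le C_\beta<\infty$ such that, for all $L$ and all $\eps\in[0,\sqrt2]^V$,
\[
c_\beta\min\Big(1,\sum_v\eps_v^2\Big)\le\Bias_V(\eps)\le C_\beta\min\Big(1,\sum_v\eps_v^2\Big).
\]
If $\beta=\beta_c$, the upper bound does not hold with any constant independent of $L$.
\end{theorem}

\begin{proof}
For $\beta>\beta_c$, the upper bound follows from Lemma~\ref{lem:planar} and Theorem~\ref{thm:plus}. For $\beta<\beta_c$, (F2) and Griffiths' inequality bound $m_v(r)$ by its zero-field value on $\mathbb Z^2$. Then (F1) gives Assumption~\ref{ass:wsm}, and Theorem~\ref{thm:wsm}(a) applies with $A=V$.

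For the lower bound, let $F=2\sum_v\eps_v\sigma_v$ and $\phi(s)=\log\mu(e^{sF})$. The Gibbs sampler for the measure proportional to $e^F\mu$ is an $\eps$-perturbation, so
\begin{equation}\label{eq:lower}
\Bias_V(\eps)\ge2-2e^{\phi(1/2)-\phi(1)/2}\ge2-2\exp\Big(-\tfrac18\min_{[0,1]}\phi''\Big).
\end{equation}
Under each tilted measure, the spins are nonnegatively correlated and their variances are bounded below. Hence $\phi''\ge c\sum_v\eps_v^2$ on $[0,1]$, which proves the lower bound.

Finally, let $\beta=\beta_c$. Take all $\eps_v$ equal and let them tend to zero in \eqref{eq:lower}. This shows that any valid $C_\beta$ is at least $L^{-2}\Var_\mu(\sum_v\sigma_v)$. The covariances are nonnegative, and far from the boundary they converge to those of the critical plus state, which has zero magnetization. By (F1), the ratio tends to infinity with $L$.
\end{proof}

\subsubsection{Comparison to Earlier Bounds}

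Let $\beta>\beta_c$ and let all errors equal $\eps$. Bodineau and Martinelli \cite{BM} showed that the continuous-time sampler has relaxation time at least $L^{1-o(1)}$ and logarithmic Sobolev constant at least $L^{2-o(1)}$. So $\tau\ge L^{3-o(1)}$ in single-site steps. Since conditional probabilities are bounded below, the tensorization constant is also at least $L^{2-o(1)}$. The table lists what each bound requires in order to give a small stationary error.

\begin{center}
\begin{tabular}{ll}
Bound & Requirement\\ \hline
Classical bound $\tau\eps$ & $\eps\le L^{-3+o(1)}$\\
\cite[Theorem 3.2]{LSZ} & $\eps\le L^{-2+o(1)}$\\
Any bound of the form $\sqrt\tau\,\eps$ & $\eps\le L^{-3/2+o(1)}$\\
Theorem~\ref{thm:planar} & $\eps=o(L^{-1})$, necessary and sufficient
\end{tabular}
\end{center}

We have verified Assumption~\ref{ass:plus} in the coexistence regime only in the plane, and we do not determine the threshold at $\beta_c$.

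\subsection{Constant and Random Fields on Tori}

Let $G=(\mathbb Z/L\mathbb Z)^d$ with $d\ge2$ and $J_{uv}=\beta$.

\begin{corollary}
\textup{(a)} For a constant field $h$, the bound \eqref{eq:wsm} holds for every $p$, with constants independent of $L$, if and only if $h\ne0$ or $\beta<\beta_c$.

\textup{(b)} If $d=2$ and the fields are i.i.d.\ nondegenerate Gaussian variables, then it holds for every $\beta$.
\end{corollary}

\begin{proof}
For $r<L/2-1$, the quantity $\E\,m_v(r)$ is the same as on $\mathbb Z^d$. It is nonincreasing in $r$ and vanishes for $r\ge dL/2$. So exponential decay on $\mathbb Z^d$ gives Assumption~\ref{ass:wsm} uniformly in $L$. This decay is (F1) in case (a). In case (b) it is \cite[Theorem 1.1]{AHP}; see also \cite{DX}. Now apply Theorem~\ref{thm:wsm}(a).

Conversely, let $h=0$ and suppose that \eqref{eq:wsm} holds uniformly in $L$. By Theorem~\ref{thm:wsm}(b), $m_0(r)\le Me^{-\sqrt r/M}$ on $\mathbb Z^d$. This bounds the two-point function at distances greater than $r$. That function is then summable, so $\beta<\beta_c$ by (F1).
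\end{proof}

\subsection{Image Restoration with a Strong Prior}

\subsubsection{Notation}

We take the model of \cite[Section 4.2]{LSZ}. The graph is a finite subgraph of $\mathbb Z^2$, the prior is \eqref{eq:ising}, and pixel $v$ carries data $Z_v$ consisting of $n_v$ observations. The posterior $\mu$ is \eqref{eq:ising} with fields $h_v+H_v$, where $2H_v$ is the log-likelihood ratio of $Z_v$. We fix an arbitrary true image and assume that the $Z_v$ are independent.

Algorithms 2 and 3 of \cite{LSZ} replace $H_v$ by an unbiased estimate whose error is sub-Gaussian with variance proxy $\vartheta_v^2$. We take $\vartheta_v$ to be a deterministic upper bound. Algorithm 2 keeps the estimate as an auxiliary variable, while Algorithm 3 redraws it at every step. Their Theorems 4.2 and 4.3 assume the Dobrushin condition $\max_v\sum_u\tanh J_{uv}<1$. We allow any $J$, and assume instead that
\begin{equation}\label{eq:data}
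\E\min\big(1,e^{8J-2|h_v+H_v|}\big)\le\tfrac15,\qquad v\in V .
\end{equation}

Suppose, for example, that each observation is the true pixel flipped with a fixed probability in $(0,1/2)$, and that the prior fields are bounded. Then \eqref{eq:data} holds once every $n_v$ exceeds a constant that does not depend on the image or its size. With $n_v$ fixed and even, a large square image still contains large islands in which every pixel has tied observations. So \eqref{eq:data} does not imply strong spatial mixing.

\subsubsection{Main Bound}

\begin{corollary}\label{cor:image}
Assume \eqref{eq:data}, and let $\tmu$ be the stationary law of the image under Algorithm 2 or 3 of \cite{LSZ}. For every $p\ge0$ and $A\subseteq V$,
\[
\E\,\dH^2(\tmu_A,\mu_A)\le C_{p,J}\sum_{v\in V}\frac{\vartheta_v^4}{(1+\dist(v,A))^p}.
\]
\end{corollary}

\begin{proof}
Any two single-site conditional laws at $v$ are within total variation distance $a_v=\min(1,e^{8J-2|h_v+H_v|})$. Declare each site $v$ open independently with probability $a_v$. By disagreement percolation \cite{vdBM}, $m_u(r)$ is at most the probability that an open self-avoiding path of $r$ steps starts at $u$. So $\E\,m_u(r)\le(4/5)^r$, and Assumption~\ref{ass:wsm} holds.

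The proof of \cite[Theorem 4.3]{LSZ} shows that an update of Algorithm 3 is a Gibbs update in which the argument of $\psi$ is changed by at most $\vartheta_v^2$. The proof of \cite[Theorem 4.2]{LSZ} shows that, for Algorithm 2, $\tmu$ is the posterior with each field changed by at most $\vartheta_v^2/4$. Neither calculation uses the Dobrushin condition. In both cases, $\tmu$ is invariant for an $\eps$-perturbation with $\eps_v=\min(\sqrt2,\vartheta_v^2/2)$. Apply Theorem~\ref{thm:wsm}(a).
\end{proof}

\subsubsection{Statistical consequences}

With $A=V$, Corollary~\ref{cor:image} shows that the tuning rule $\max_v\vartheta_v=o(n^{-1/4})$ of \cite{LSZ} remains valid for priors of any strength, provided \eqref{eq:data} holds. For a window $A$, the bound is $C|A|\max_v\vartheta_v^4$. Since $\vartheta_v^2$ is inversely proportional to the subsample size, that size needs to grow only like $\sqrt{|A|}$ rather than $\sqrt n$. For inference on a fixed region, it need not grow with the image at all.

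\appendix

\section{Local Coupling under Weak Spatial Mixing}\label{app}

We prove Proposition~\ref{prop:tail}. The two lemmas below hold for every realization of the couplings and fields. By monotonicity,
\[
\rho_v(t)=\Prob(\Psi_t(+)_v=1)-\Prob(\Psi_t(-)_v=1).
\]

\subsection{Two deterministic estimates}

The first is a site-dependent form of the recursion in \cite{MO}.

\begin{lemma}\label{lem:MO}
For $v\in B\subseteq V$ and $s,t\ge0$,
\[
\rho_v(t+s)\le\rho_v(s)\sum_{u\in B}\rho_u(t)+m_v(B).
\]
\end{lemma}

\begin{proof}
Let $f=\mathbf 1\{\sigma_v=1\}$, $X^\pm=\Psi_t(\pm)$ and $X=\Psi_t(X_0)$, where $X_0\sim\mu$ is independent of $\Psi_t$. Let $f_s^+(\sigma)$ be the mean of $f$ at time $s$ for the sampler on $B$ with plus boundary, started from $\sigma_B$. Then $f_s^+\ge P_sf$. Since $f_s^+$ is increasing, $\mu(f_s^+)\le\mu_B^+(f_s^+)=\mu_B^+(f)$.

If $X^+_B=X_B$, then $P_sf(X^+)\le f_s^+(X^+)=f_s^+(X)$. Otherwise we use $P_sf(X^+)-P_sf(X)\le\rho_v(s)$. Therefore
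\[
P_sf(X^+)-P_sf(X)\le\rho_v(s)\mathbf 1\{X_B^+\ne X_B\}+f_s^+(X)-P_sf(X).
\]
Since $X\sim\mu$, taking expectations gives
\[
P_{t+s}f(+)-\mu(f)\le\rho_v(s)\sum_{u\in B}\Prob(X^+_u\ne X_u)+\mu_B^+(f)-\mu(f).
\]
Add the corresponding inequality for $\mu(f)-P_{t+s}f(-)$, and use $\Prob(X_u^+\ne X_u)+\Prob(X_u^-\ne X_u)=\rho_u(t)$.
\end{proof}

The second is a standard separator bound, in a form that allows unbounded fields.

\begin{lemma}\label{lem:block}
Let $\gamma=(d+1)/(d+2)$ and $|\Lambda|\le N$. From any start and with any boundary condition, the sampler on $\Lambda$ at time $t$ is within total variation distance $e^{CN}\exp(-te^{-CN^\gamma})$ of equilibrium.
\end{lemma}

\begin{proof}
Put $\alpha=N^{-1/(d+2)}$, and split $\Lambda$ into pieces as follows. Choose a site $x$ in the remaining set $\Lambda'$. Take the least $r\ge0$ with
\[
|B_{r+1}(x)\cap\Lambda'|\le(1+\alpha)|B_r(x)\cap\Lambda'|,
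\]
remove the piece $B_r(x)\cap\Lambda'$, and repeat. Since $(1+\alpha)^r\le N$, we have $r\le2\alpha^{-1}\log N$. By \eqref{eq:growth}, each piece has at most $CN^\gamma$ sites. At most $D\alpha N=DN^\gamma$ edges join different pieces.

Deleting $k$ edges changes every probability by a factor of at most $e^{2Jk}$. It changes the variance and the Dirichlet form by at most the same factor, and so changes the spectral gap by a factor of at most $e^{4Jk}$. The gap is $1$ when there are no edges, and the gap of a product is the smallest gap of its factors. Each piece in isolation therefore has gap at least $e^{-CN^\gamma}$. Restoring the edges between pieces gives the same bound for $\Lambda$, with a larger $C$.

Except with probability $Ne^{-t/2}$, every site has been updated by time $t/2$. Given such clocks, consider the last update at each site. This shows that a configuration $\sigma$ has probability at most $\prod_v\max_\xi k_v(\xi,\sigma_v)$ at time $t/2$. Its equilibrium probability is at least $\prod_v\min_\xi k_v(\xi,\sigma_v)$. The ratio is at most $e^{4DJN}$, whatever the fields. The lemma follows from $L^2$ contraction over the remaining time $t/2$.
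\end{proof}

\subsection{Blocks adapted to the disorder}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Let $\ell$ be an integer larger than a suitable constant. Set
\[
w=\lceil\log^4\ell\rceil,\qquad\eta=e^{-\sqrt w/(2M)},\qquad T=\exp\big(\ell^{(d+2)/(d+3)}\big).
\]
Note that $\eta$ decays faster than any power of $\ell$. Call a site $y$ \emph{bad} if $m_y(w)>\eta$. By Markov's inequality, this has probability at most $M\eta$. These events are independent for sites at mutual distance at least $2w+2$.

Let $\mathcal B$ be the set of bad sites in $B_{2\ell^2}(v)$, and let $\mathcal G$ be the event that $|\mathcal B|\le\ell D(2w+1)^d$. If $\mathcal G$ fails, a greedy choice finds $\ell$ sites of $\mathcal B$ at mutual distance at least $2w+2$. So $\mathcal G$ fails with probability at most
\[
\big(D(2\ell^2)^dM\eta\big)^\ell\le e^{-\ell}.
\]

Suppose that $\mathcal G$ holds, and let $u\in B_{\ell^2}(v)$. Let $K$ be the connected component of $u$ in $\mathcal B\cup\{u\}$. Then $|K|\le\ell^2$, so $\partial K\subseteq B_{2\ell^2}(v)$, and hence no site of $\partial K$ is bad. For $\Lambda=B_{w+1}(K)$, Lemma~\ref{lem:screen} gives $m_u(\Lambda)\le D\ell^2\eta$.

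We also have $|\Lambda|\le C\ell(\log\ell)^{8d}$. Since $\gamma<(d+2)/(d+3)$, Lemma~\ref{lem:block} shows that the samplers on $\Lambda$ with plus and minus boundary are within $e^{-\ell}$ of equilibrium at time $T$. They bound the sampler on $V$ from above and below. Therefore $\rho_u(T)\le D\ell^2\eta+2e^{-\ell}$, and
\[
\sum_{u\in B_{\ell^2}(v)}\rho_u(T)\le\tfrac12 .
\]

Lemma~\ref{lem:MO} now gives $\rho_v((k+1)T)\le\frac12\rho_v(kT)+m_v(\ell^2)$ for all $k\ge0$. So $\rho_v(\ell T)\le2^{-\ell}+2m_v(\ell^2)$ on $\mathcal G$. Taking expectations,
\[
\E\,\rho_v(\ell T)\le e^{-\ell}+2^{-\ell}+2Me^{-\ell/M}.
\]
For large $t$, choose $\ell=\lfloor(\frac12\log t)^{(d+3)/(d+2)}\rfloor$. Then $\ell T\le t$, and the claim follows because $\rho_v$ is nonincreasing. Bounded values of $t$ are covered by increasing $C$.
\end{proof}

\end{document}
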